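# How many quantiles does individualized surgery scheduling need? Tight bounds for fully booked days

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized surgery scheduling predicts a duration distribution for each patient and passes it to an optimization model, often as a short list of quantiles. We determine how much this step loses in the waiting time and overtime model of Dean et al. (2022). We consider $n$ cases in a fixed order, with independent durations, means within a constant factor of each other, a fixed overtime rate, and a day no longer than the expected workload. Every deterministic rule that reads $m$ quantiles per case, even exact and adaptively chosen ones, costs $\Omega(1+n^{2/3}/m^2)$ times the optimum on some such day. For $m\ge 22\log_2 n$, a fixed grid of levels attains this bound. A constant-factor guarantee therefore takes $\Theta(n^{1/3})$ quantiles per case. In contrast, $O(\log n)$ tail means suffice, and no continuous summary improves on this order. More precisely, for $n^{-1/6}\le\epsilon\le1$, a continuous summary of $\Theta(\epsilon^{-1/2}\log n)$ numbers per case is necessary and sufficient for a factor $1+\epsilon$. If the day may be longer than the expected workload, no finite continuous summary gives a bounded factor.

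**Keywords** Surgery scheduling · Individualized learning · Quantile forecasts · Distributionally robust optimization · Lower bounds

## 1 Introduction

Patient records allow a hospital to predict a separate duration distribution for every surgical case. Dean et al. [5] obtain such predictions from quantile regression forests (QRF) [13] and use them to set start times in an operating room. Their distributionally robust optimization (DRO) model receives each prediction as a list of quantiles, ten per case in their experiments. They prove that its value is asymptotically an upper bound on the optimal expected cost. This leaves open how far the schedule is from optimal, and whether better levels or a better use of them could close the gap. They name the choice of quantiles as a topic for further study.

Scheduling from partial information has mostly been studied with the information fixed in advance. Mak et al. [10] optimize against all distributions with given marginal moments, and van Eekelen et al. [16] develop a robust model for independent durations. De Kemp et al. [4] bound the approximation ratios of simple rules under assumptions on the shapes of the distributions. Begen et al. [1] show that polynomially many random samples give a near-optimal schedule.

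The value of quantile and moment information is better understood in other settings. Closest to our question, Chen et al. [2] determine how many quantile and value queries a near-optimal auction needs. Halman et al. [8] study inventory problems with oracle access to distributions. Megow et al. [12] compare quantiles with moments in a search problem, and Cristi et al. [3] prove limits of moment information for the newsvendor problem. Scheduling adds a difficulty: small errors accumulate along the day, and the closing time limits the slack available to absorb them.

We give matching lower and upper bounds for the model of [5] on fully booked days with independent durations and comparable means. To our knowledge these are the first such bounds for this model. A deterministic rule needs $\Theta(n^{1/3})$ quantiles per case to stay within a constant factor of the optimum. With any fixed number of quantiles, the DRO model of [5] and every deterministic replacement for it lose a factor $\Omega(n^{2/3})$ in the worst case, even if the predictions are perfect. Reporting tail means reduces the requirement to $O(\log n)$ numbers, which is optimal among all continuous summaries.

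Several of our tools are established. Convex-order comparisons of durations appear in [4], bounds from conditional means in [6], and geometric discretizations in [2, 8]. Quadratic convergence of adaptive interpolation of a concave function is classical [14]. The use of the Borsuk–Ulam theorem against continuous summaries follows DeVore et al. [7].

Section 2 describes the model, and Section 3 defines the information available to the scheduler. Section 4 states the results, Section 5 interprets them, and Section 6 concludes. The proofs are in Appendix A.

## 2 The surgery scheduling model

A room handles $n\ge2$ cases in a given order. Case $i$ has duration $z_i$ and time allowance $x_i$. Write $Z=(z_i)$, $X=(x_i)$ and $a_i=x_1+\dots+x_i$, with $a_0=0$. For a closing time $T\ge0$, the feasible set is $\mathcal X=\{X\ge0:a_n\le T\}$. The cost is

$$f(X,Z)=\sum_{i=1}^n\omega_iW_i,\qquad W_0=0,\quad W_i=(W_{i-1}+z_i-x_i)^+, \tag{1}$$

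where $\omega_i=1$ for $i<n$ and $\omega_n=\phi$. For $i<n$, $W_i$ is the wait of patient $i+1$, and $W_n$ is the overtime. This is the model of [5]. We use Eq. 1 for arbitrary real vectors $X$ and $Z$. Unrolling the recursion gives

$$W_i=\max_{0\le k\le i}\ \sum_{k<j\le i}(z_j-x_j). \tag{2}$$

Hence $f$ is a convex, nondecreasing and positively homogeneous function of $Z-X$. The idle times $I_i=(x_i-z_i-W_{i-1})^+$ are nonincreasing in $Z$ and satisfy

$$W_i-W_{i-1}=z_i-x_i+I_i. \tag{3}$$

Durations are nonnegative and independent, with distributions $F=(F_i)$ and means $\mu=(\mu_i)$. Put $M_i=\mu_1+\dots+\mu_i$, $H_F(X)=E f(X,Z)$ and $H_F^*=\min_{X\in\mathcal X}H_F(X)$.

Fix $\phi\ge1$ and $\kappa\ge2$. We call a day $(F,T)$ *admissible* if

$$1\le\mu_i\le\kappa\ \text{ for all } i,\qquad T\le M_n. \tag{4}$$

The first condition says that, in a suitable time unit, the means are comparable. The second says that the day is fully booked. No assumption is made on shapes or higher moments. The positive constants $C$ and $c_0$, and those hidden in asymptotic notation, depend only on $\phi$ and $\kappa$ and may change between occurrences.

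## 3 Conditional distributions and their summaries

We regard $F_i$ as the true duration distribution given the features of patient $i$, so there is no estimation error. Let $Q_i(u)=\inf\{t:F_i(t)\ge u\}$, and write $z_i=Q_i(U_i)$ with independent uniform variables $U_i$. Define

$$L_{F_i}(\alpha)=\int_{1-\alpha}^1\big(Q_i(u)-\mu_i\big)\,du=\int_0^\infty\min\{\alpha F_i(t),\,(1-\alpha)(1-F_i(t))\}\,dt. \tag{5}$$

The second form follows from $\int_{1-\alpha}^1Q_i=\int_0^\infty\min\{\alpha,1-F_i\}$. The function $L_{F_i}$ is concave and nonnegative, and it vanishes at $0$ and $1$. The *tail mean* at level $\alpha\in(0,1]$ is $\mu_i+L_{F_i}(\alpha)/\alpha$, the average of the longest $\alpha$-fraction of outcomes.

We study two classes of deterministic rules. Both know $n$, $T$, $\phi$ and $\kappa$, have unlimited computing power, and return some $X\in\mathcal X$.

- An *$m$-quantile rule* makes at most $m$ queries about each case. A query asks for $Q_i(u)$ at a chosen $u\in(0,1]$, or for $F_i(t)$ at a chosen $t$. It may depend on all earlier answers. The DRO model of [5] is such a rule.
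- An *$m$-summary rule* sees a vector $S_i(F_i)\in\mathbb R^m$ for each case. The map $S_i$ may depend on $i$, $n$ and $T$, and must be continuous under uniform convergence of quantile functions. Quantiles and tail means at fixed levels are examples. Continuity prevents a whole distribution from being encoded in the digits of one number.

A rule has *ratio* $\rho$ if $H_F(X)\le\rho H_F^*$ on every admissible day with $n$ cases. Let $\rho_Q(n,m)$ and $\rho_S(n,m)$ be the infima of the ratios in the two classes.

## 4 Individualized optimization under limited information

Section 4.1 shows how to transfer a schedule between two forecasts. Section 4.2 treats quantiles, and Section 4.3 treats tail means and general summaries.

### 4.1 Comparing forecasts

On a fully booked day, slack given to early cases delays the last ones. For $X\in\mathcal X$ let

$$B=\max_{0\le i\le n}(a_i-M_i),\qquad A=B+M_n-T.$$

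**Lemma 1** *On an admissible day, every $X\in\mathcal X$ satisfies $E\sum_iI_i\le EW_n$, $A\le H_F(X)$ and $A^2\le2\kappa H_F(X)$.*

For $X\in\mathbb R^n$, let $[X]\in\mathcal X$ be the schedule with partial sums $\min\{T,\max_{0\le k\le i}a_k\}$. By Eq. 2, $a_i+W_i=\max_{k\le i}(a_k+\sum_{k<j\le i}z_j)$. When $Z\ge0$, passing to $[X]$ does not increase this quantity, and it lowers $a_i$ by at most $(a_i-T)^+$. Therefore

$$f([X],Z)\le f(X,Z)+\sum_i\omega_i(a_i-T)^+. \tag{6}$$

Scaling the slack and then applying Eq. 6 transfers a schedule with a loss that does not depend on $n$.

**Lemma 2** *Let $(F,T)$ be admissible, $X\in\mathcal X$ and $c\ge1$. Let $G=(G_i)$ describe independent nonnegative durations with finite means $\nu=(\nu_i)$ and $L_{G_i}\le cL_{F_i}$ for all $i$. With $\beta=\sum_i(\nu_i-\mu_i)^+$,*

$$H_G\big([\nu+c(X-\mu)]\big)\le cH_F(X)+\big((c-1)A+\beta\big)(\phi+cA+\beta).$$

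The next lemma shows that the shapes of the extreme tails hardly matter.

**Lemma 3** *Let $(F,T)$ be admissible and $0<\tau\le n^{-3}$. Obtain $F^\circ$ by replacing each $Q_i$ by its average on $(0,\tau)$ and by its average on $(1-\tau,1)$. Let $q_i=Q_i(1-\tau)$, and let $Z\wedge q$ be the coordinatewise minimum. For every $X\in\mathcal X$,*

$$H_{F^\circ}(X)\ge\big(1-n(n+1)\tau\big)H_F(X),\qquad H_F(X)\le Ef(X,Z\wedge q)+2H_F^*.$$

Lemmas 1–3 are proved in Appendices A.1–A.3.

### 4.2 Scheduling from quantiles

After $m$ queries, each mean may still be uncertain by order $1/m$. Protecting against this bias takes total slack of order $n/m$, which costs order $n^2/m^2$ by Lemma 1. For durations in $[1,2]$ and $T=M_n$, a fully informed scheduler pays only $O(n^{4/3})$.

**Theorem 1** *For all $n\ge2$ and $m\ge1$,*

$$\rho_Q(n,m)\ge c_0\left(1+\frac{n^{2/3}}{m^2}\right).$$

*The bound already holds on days with $T=M_n$ on which every duration is supported on $[1,2]$ and has a density between $1/2$ and $3/2$ there.*

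The proof is in Appendix A.4.

We now construct a matching rule for $m\ge22\log_2n$. Set

$$J=\lceil3\log_2n\rceil,\qquad \tau=2^{-J},\qquad d=\min\{\lfloor m/22\rfloor,\lfloor n^{1/3}\rfloor\}.$$

For $1\le k<J$, split $[2^{-k-1},2^{-k}]$ into $\lceil d\,2^{-k/4}\rceil$ equal pieces. The *levels* are the endpoints of these pieces and their reflections about $1/2$. There are at most $11d+2J\le m$ of them.

Let $\bar u$ be the smallest level that is at least $u$, or $1-\tau$ if there is none. Let $G_i$ be the distribution of $Q_i(\bar U_i)$, which the quantiles at the levels determine. The *grid rule* returns a minimizer of $H_G$ over $\mathcal X$.

Its analysis rests on the fact that dispersion forces cost. Put

$$v_j(t)=\min\{F_j(t),1-F_j(t)\},\qquad D(p)=\sum_{j=1}^n\int_0^\infty\min\{v_j(t),p\}\,dt.$$

**Lemma 4** *On an admissible day, $D(1/2)\le CH_F^*$. Moreover, for $0<p\le1/2$,*

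$$D(p)\le C\sqrt{H_F^*}\,\big(1+(np)^{1/3}\big).$$

**Theorem 2** *For $n\ge2$ and $m\ge22\log_2n$, the grid rule has ratio at most $C(1+n^{2/3}/m^2)$ on admissible days. In this range,*

$$\rho_Q(n,m)=\Theta\left(1+\frac{n^{2/3}}{m^2}\right).$$

The proofs are in Appendices A.5 and A.6.

### 4.3 Scheduling from tail means and other summaries

Tail means at finitely many levels, together with the mean, determine the average duration between consecutive levels. Replacing durations by these averages introduces no bias. We solve the resulting discrete problem and enlarge its slack as in Lemma 2. Write

$$\lambda=\frac{\log(nm)}{m}.$$

**Theorem 3** *Let $n\ge2$.*

*(a) A rule that reads $2\lceil3\log_2n\rceil$ tail means per case, at fixed levels, has ratio at most $4(2+\phi+4\kappa)$ on admissible days.*

*(b) For $m\ge7$, $\log\rho_S(n,m)\le C\min\{\lambda,\lambda^2\}$.*

The proof is in Appendix A.7. In part (b), the levels vary with the distribution.

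For the converse, observe that several cases with rare overruns can share one buffer. The tail probability that determines its size depends on how many cases share it. A summary of one case must therefore describe many probability scales.

**Theorem 4** *For all $n\ge2$ and $m\ge1$, $\rho_S(n,m)\ge1+c_0/m^2$. If $m\le n^{1/10}$, then also*

$$\log\rho_S(n,m)\ge c_0\min\{\lambda,\lambda^2\}.$$

For $n^{-1/6}\le\epsilon\le1$ we have $\epsilon^{-1/2}\log n=O(n^{1/10})$. Theorems 3(b) and 4 then show that the least $m$ with $\rho_S(n,m)\le1+\epsilon$ is $\Theta(\epsilon^{-1/2}\log n)$.

The full-booking condition cannot simply be removed.

**Proposition 1** *If the condition $T\le M_n$ is dropped, then for all $n\ge2$ and $m\ge1$ no $m$-summary rule has a finite ratio, even for durations in $[1,2]$.*

Theorem 4 and Proposition 1 are proved in Appendix A.8.

## 5 Insights

The loss in Theorem 1 arises when a prediction is reduced to quantiles. It persists with unlimited training data, known independence and bounded durations. It is compatible with the guarantee in [5], which concerns the DRO value and does not bound the suboptimality of the schedule.

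The remedy requires no new training. A QRF outputs a weighted empirical distribution, so its tail means are weighted averages of observed durations.

Finally, Lemma 1 shows that charging for idle time at a fixed rate changes the objective by at most a constant factor on admissible days. Theorems 1, 2 and 3(a) therefore hold for that objective too, with different constants.

## 6 Conclusion

On fully booked days with independent durations and comparable means, a deterministic constant-factor schedule takes $\Theta(n^{1/3})$ quantiles per case but only $\Theta(\log n)$ tail means at fixed levels. Other continuous summaries cannot improve the logarithmic order.

These are worst-case statements about information. The constants are not optimized, and the bounds do not measure the loss on the days of two to eleven cases studied in [5]. The lower bounds do not cover randomized methods such as sample average approximation. The best randomized guarantees, and the sharp dependence on $\phi$ and $\kappa$, are not determined here.

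## A: Proofs

### A.1: Proof of Lemma 1

Summing Eq. 3 gives $E\sum_iI_i=a_n-M_n+EW_n\le EW_n$.

Let $k$ attain the maximum defining $B$. For $i\ge k$, Eq. 2 gives

$$EW_i\ge M_i-a_i+B\ge M_i-T+B.$$

For $i<k$, the last expression is at most $M_k-T+B=a_k-T\le0$, so it is again a lower bound on $EW_i$. Hence $EW_i\ge A-\kappa(n-i)$ for $0\le i\le n$. Taking $i=0$ shows that $A\le\kappa n$. Therefore

$$H_F(X)\ge\sum_{t=0}^\infty(A-\kappa t)^+\ge\max\{A,\,A^2/(2\kappa)\}.\qquad\square$$

### A.2: Proof of Lemma 2

We use the following characterization of the convex order [15, Theorem 3.A.5]. Suppose that $Y$ and $Y'$ are integrable, have equal means, and satisfy $\int_{1-\alpha}^1Q_Y\le\int_{1-\alpha}^1Q_{Y'}$ for all $\alpha$. Then $E\psi(Y)\le E\psi(Y')$ for every convex $\psi$.

Let $Z'\sim G$ and $X'=\nu+c(X-\mu)$. Apply this fact to $z_i'-\nu_i$ and $c(z_i-\mu_i)$, one coordinate at a time. Independence and homogeneity give

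$$Ef(X',Z')=Ef\big(c(X-\mu),Z'-\nu\big)\le Ef\big(c(X-\mu),c(Z-\mu)\big)=cH_F(X).$$

The partial sums of $X'$ satisfy $a_i'\le M_i+c(a_i-M_i)+\beta$. Using first $a_i\le T$ and then $M_i\le M_n-(n-i)$, we obtain

$$a_i'-T\le(c-1)A+\beta,\qquad a_i'-T\le cA+\beta-(n-i).$$

By the second bound, the indices with $a_i'>T$ have total weight at most $\phi+cA+\beta$. The first bound and Eq. 6 finish the proof. $\square$

### A.3: Proof of Lemma 3

Fix $X\in\mathcal X$, suppress it from the notation, and put $H=H_F(X)$. Let $r_j=n-j+\phi\le n\phi$. By Eq. 3,

$$f(Z)=\sum_jr_j(z_j-x_j)+R(Z),\qquad R=\sum_jr_jI_j. \tag{7}$$

The function $R$ is nonnegative and nonincreasing. Lemma 1 gives $ER(Z)\le n\phi EW_n\le nH$.

Let $Z^1$ be obtained by averaging only the upper tails. It has the same means as $Z$, and equals $Z$ unless some $U_j>1-\tau$. By monotonicity of $R$,

$$H-Ef(Z^1)\le\sum_jE[R(Z);U_j>1-\tau]\le n\tau ER(Z)\le n^2\tau H.$$

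The variable $f(Z^1)$ is nonnegative and nondecreasing in each $U_j$. Averaging the lower tails thus reduces its mean by at most

$$\sum_jE[f(Z^1);U_j<\tau]\le n\tau Ef(Z^1)\le n\tau H,$$

where the last step is Jensen's inequality. This proves the first claim.

Let $\Delta=E[R(Z\wedge q)-R(Z)]\ge0$. The same monotonicity argument gives $\Delta\le n\tau ER(Z\wedge q)\le n\tau(\Delta+nH)$, so $\Delta\le H$. By Eq. 7,

$$H-Ef(Z\wedge q)=\sum_jr_jE(z_j-q_j)^+-\Delta. \tag{8}$$

Hence the sum in Eq. 8 is at most $2H$. It does not depend on $X$, so it is at most $2H_F^*$. Equation 8 now gives the second claim. $\square$

### A.4: Proof of Theorem 1

Let $T=3n/2$, and run the rule on the day $F^0$ whose durations are all uniform on $[1,2]$. Let $X$ be its output.

*An indistinguishable day.* The points queried or returned for a case divide $[1,2]$ into at most $m+1$ intervals, of lengths $\ell_k$. Let $\chi$ equal $-1$ on the left half of each interval and $+1$ on its right half. For $|t|\le1/2$, the density $1+t\chi$ gives the same answers. Its mean is $3/2+t\sum_k\ell_k^2/4$. Since $\sum_k\ell_k^2\ge1/(m+1)$, we can shift the mean by exactly $\delta=1/(8(m+1))$ in either direction.

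Form $F^1$ by shifting the first $\lfloor n/2\rfloor$ means up and the last $\lfloor n/2\rfloor$ means down. Both days have $M_n=T$, and the rule returns $X$ on both.

*The cost of the rule.* Let $B=\max_{0\le i\le n}(a_i-3i/2)$. If $B\ge n\delta/10$, Lemma 1 gives $H_{F^0}(X)\ge n^2\delta^2/(200\kappa)$. Otherwise, under $F^1$,

$$EW_i\ge M_i-a_i\ge\delta\min\{i,n-i\}-B.$$

Summing gives $H_{F^1}(X)\ge\delta\lfloor n^2/4\rfloor-nB\ge\delta n^2/10$. On one of the two days, the rule therefore costs at least $c_0n^2/m^2$.

*The optimal cost.* On either day, give case $i$ the allowance $\mu_i+s$, where $s=n^{-1/3}$. Each variance is at most $1/4$. Squaring the recursion, as in Kingman [9], gives

$$EW_i^2\le EW_{i-1}^2-2sEW_{i-1}+5/4.$$

Thus $EW_n^2+2s\sum_{i<n}EW_i\le5n/4$, and these allowances cost $O(n^{4/3})$. Their $i$th partial sum is at most $T+ns-(n-i)$. By Eq. 6, making them feasible adds at most $ns(\phi+ns)=O(n^{4/3})$.

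The ratio is therefore at least $c_0n^{2/3}/m^2$. It is also at least $1$. $\square$

### A.5: Proof of Lemma 4

Fix an optimal schedule and put $H=H_F^*$ and $\zeta_j=z_j-\mu_j$. Let $u_j=\int_0^\infty\min\{v_j,p\}\,dt$, so that $u_j\le\mu_j\le\kappa$. Considering $F_j(t)\ge1/2$ and $F_j(t)<1/2$ separately in Eq. 5 gives

$$u_j\le2\big(L_{F_j}(p)+L_{F_j}(1-p)\big).$$

*One window.* Let $S=\{i-\ell+1,\dots,i\}$ and $\alpha\in\{p,1-p\}$. Let $k$ be a mode of the binomial distribution with parameters $\ell-1$ and $\alpha$, and let $\pi$ be its probability. By Chebyshev's inequality, some set of at most $1+4\sqrt{\ell p}$ integers has probability at least $3/4$. Hence $1/\pi\le6(1+\sqrt{\ell p})$.

Let $\mathcal E$ be the event that more than $k$ indices $j\in S$ have $U_j>1-\alpha$. Given the other variables, $\mathcal E$ depends on $U_j$ only if exactly $k$ of them exceed $1-\alpha$. Therefore $E[\zeta_j;\mathcal E]=\pi L_{F_j}(\alpha)$, and

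$$\pi\sum_{j\in S}L_{F_j}(\alpha)\le E\Big(\sum_{j\in S}\zeta_j\Big)^+.$$

By Eq. 3, $\sum_{S}\zeta_j$ equals $W_i-W_{i-\ell}-\sum_SI_j$ minus its expectation. It is thus at most $W_i+EW_{i-\ell}+\sum_SEI_j$. Combining these bounds,

$$\sum_{j\in S}u_j\le24\big(1+\sqrt{\ell p}\big)\Big(EW_i+EW_{i-\ell}+\sum_{j\in S}EI_j\Big). \tag{9}$$

*Summing over windows.* With $\ell=1$ and $p=1/2$, Eq. 9 and Lemma 1 give $D(1/2)\le CH$. This also proves the second claim when $H\le1$.

Let $H>1$ and $\ell=\lceil\sqrt H\rceil\le2\sqrt H$. We show that

$$D(p)\le C\ell\big(1+\sqrt{\ell p}\big). \tag{10}$$

This is clear if $n\le3\ell$. Otherwise, choose $i^*$ among the last $\ell$ indices with $EW_{i^*}\le H/\ell\le\ell$. Since $a_{i^*}\le M_n$,

$$\sum_{j\le i^*}EI_j=a_{i^*}-M_{i^*}+EW_{i^*}\le(\kappa+1)\ell.$$

Sum Eq. 9 over $\ell\le i\le i^*$. All but at most $3\ell$ cases lie in exactly $\ell$ of these windows, so

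$$\ell\big(D(p)-3\kappa\ell\big)\le24\big(1+\sqrt{\ell p}\big)\big(2H+(\kappa+1)\ell^2\big).$$

This proves Eq. 10.

If $\ell p\le1$, Eq. 10 gives $D(p)\le C\ell$. Otherwise it gives $D(p)\le C\ell^{3/2}p^{1/2}$. Since also $D(p)\le\kappa n$, we get $D(p)=D(p)^{2/3}D(p)^{1/3}\le C\ell(np)^{1/3}$. $\square$

### A.6: Proof of Theorem 2

Put $H=H_F^*$ and $\psi(v)=\min\{v,v^{3/4}/d\}$.

If $F_j(t)\ge1-\tau$, then $G_j(t)=1$. Otherwise $G_j(t)$ is the largest level not exceeding $F_j(t)$, or $0$ if there is none. In that situation,

$$0\le F_j(t)-G_j(t)\le\psi(v_j(t)). \tag{11}$$

Indeed, a piece of $[2^{-k-1},2^{-k}]$ that contains $v$ has length at most $v/\max\{1,dv^{1/4}\}=\psi(v)$, and so does its reflection. If $F_j(t)=v<\tau$, the difference is $v$, which equals $\psi(v)$ because $d\tau^{1/4}\le1$.

Thus for each $t$, either $G_j(t)=1$, or both $G_j(t)\le F_j(t)$ and $1-G_j(t)\le2(1-F_j(t))$. Equation 5 gives $L_{G_j}\le2L_{F_j}$.

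The bias $\beta$ of Lemma 2 satisfies $\beta\le\sum_j\int_0^\infty\psi(v_j)\,dt$. In particular, $\beta\le D(1/2)\le CH$.

For a second bound, let $K$ be the least positive integer with $2^{K/4}\ge d$. For $0\le v\le1/2$,

$$\psi(v)\le\frac2d\sum_{k=1}^K2^{k/4}\min\{v,2^{-k}\}.$$

To see this, use the term $k=K$ if $v\le2^{-K}$, and otherwise the term with $2^{-k-1}<v\le2^{-k}$. Since $2^{K/4}\le2d$, Lemma 4 yields

$$\beta\le\frac{C\sqrt H}{d}\sum_{k=1}^K\big(2^{k/4}+n^{1/3}2^{-k/12}\big)\le C\sqrt H\left(1+\frac{n^{1/3}}d\right).$$

Apply Lemma 2 with $c=2$ to an optimal schedule for $F$. By Lemma 1 and the two bounds on $\beta$,

$$H_G^*\le C(H+\beta+\beta^2)\le CH\left(1+\frac{n^{2/3}}{d^2}\right)\le CH\left(1+\frac{n^{2/3}}{m^2}\right).$$

Finally, $z_j\wedge q_j\le Q_j(\bar U_j)$. By Lemma 3 and monotonicity of $f$, the output $X$ of the grid rule satisfies $H_F(X)\le H_G^*+2H$. $\square$

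### A.7: Proof of Theorem 3

Let $0<\tau\le n^{-3}$. Suppose that for each case we know $\mu_i$, a finite set of knots in $[\tau,1-\tau]$ that includes both endpoints, and the values of $L_{F_i}$ at the knots. Let $G_i$ be obtained by averaging $Q_i(1-\alpha)$ over each interval into which the knots divide $[0,1]$. These data determine $G_i$, and $L_{G_i}$ is the piecewise linear interpolant of $L_{F_i}$ at the knots, $0$ and $1$.

Suppose that $L_{F_i}\le cL_{G_i}$ on $[\tau,1-\tau]$. The function $L_{F_i^\circ}$ equals $L_{F_i}$ on that interval and $L_{G_i}$ outside it, so $L_{F_i^\circ}\le cL_{G_i}$ everywhere. All means are unchanged, so $(G,T)$ is admissible. Jensen's inequality gives $H_G^*\le H_F^*$.

Take $X$ optimal for $G$ and return $[\mu+c(X-\mu)]$. Apply Lemma 2 from $G$ to $F^\circ$ with $\beta=0$, followed by Lemmas 1 and 3. The ratio is at most

$$\frac{c+(c-1)(\phi+2\kappa c)}{1-n(n+1)\tau}. \tag{12}$$

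It remains to choose the knots. We write $L=L_{F_i}$.

*Part (a).* Take $J=\lceil3\log_2n\rceil$, $\tau=2^{-J}$, and the knots $2^{-k}$ and $1-2^{-k}$ for $1\le k\le J$. Including the mean, this requires $2J$ tail means. By concavity, $L(\alpha)/\alpha$ is nonincreasing and $L(\alpha)/(1-\alpha)$ is nondecreasing. Between consecutive knots, $L$ is therefore at most twice its value at either knot. So $c=2$ is valid. Since $n(n+1)\tau\le3/4$, Eq. 12 gives the claim.

*Part (b).* Set

$$\tau=(nm)^{-3},\qquad K=\lfloor(m-3)/4\rfloor,\qquad\delta=\frac{2\log(1/\tau)+1}{K}\le C\lambda.$$

First assume that $F_i$ is not a point mass, so $L>0$ on $(0,1)$. Define

$$\Lambda(t)=(1+t)L\Big(\frac t{1+t}\Big),\qquad t\ge0.$$

This transformation preserves concavity and maps chords to chords. As $\Lambda$ is concave and nonnegative on $[0,\infty)$, it is nondecreasing. Let $\Lambda'$ be its right derivative. Then $\sigma(t)=t\Lambda'(t)/\Lambda(t)$ lies in $[0,1]$.

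Put $\Psi(t)=2\log t-\sigma(t)$. For $0<s<t$ we have $s\Lambda'(t)/\Lambda(s)\ge(s/t)\sigma(t)\ge\sigma(t)-\log(t/s)$. Hence

$$\Psi(t)-\Psi(s)\ge\log\frac ts+\frac{s\big(\Lambda'(s)-\Lambda'(t)\big)}{\Lambda(s)}, \tag{13}$$

and both terms on the right are nonnegative.

Let $t_+=(1-\tau)/\tau$ and $t_-=1/t_+$. For $-K\le k\le K$, define

$$t_k=\inf\{t\in[t_-,t_+]:\Psi(t)\ge k\delta\},$$

with $t_k=t_+$ if the set is empty. The choice of $\delta$ gives $t_{-K}=t_-$ and $t_K=t_+$. The knots are $\alpha_k=t_k/(1+t_k)$.

Inside $(t_k,t_{k+1})$, the function $\Psi$ varies by at most $\delta$. By Eq. 13, this interval has length at most $(e^\delta-1)t_k$, and the slope of $\Lambda$ falls within it by at most $\delta\Lambda(t_k)/t_k$. So $\Lambda$ exceeds its chord by at most $\delta(e^\delta-1)\Lambda(t_k)$. The chord is at least $\Lambda(t_k)$, so $c=1+\delta(e^\delta-1)$ is valid. The logarithm of Eq. 12 is then at most

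$$C\min\{\delta,\delta^2\}+2m^{-3}\le C\min\{\lambda,\lambda^2\}.$$

The summary consists of $\mu_i$ and the pairs $\big(L(1/2)\alpha_k,\,L(\alpha_k)\big)$, which is $4K+3\le m$ numbers. Since $\alpha_{-K}=\tau$, it determines $L(1/2)$ and hence the knots. For a point mass, all pairs are set to zero and $G_i=F_i$.

We finally check continuity. Uniform convergence of quantile functions implies uniform convergence of $L$ and its right derivative. If the limit is not a point mass, $\Psi$ therefore converges uniformly on $[t_-,t_+]$. By Eq. 13, changing $\Psi$ uniformly by at most $\epsilon$ changes each $\log t_k$ by at most $\epsilon$, so the summary converges. If the limit is a point mass, $L$ tends uniformly to zero, and so do all the pairs. $\square$

### A.8: Proofs of Theorem 4 and Proposition 1

Fix $g>1$ and $p_0\in(0,1)$. Put $p_k=p_0g^{-4k}$, $\eta=g^{-(m+1)}$ and $\Gamma=(g-1)^2/(6g)$. Let $V$ be uniform on $(0,1)$. For $\theta=(\theta_0,\dots,\theta_m)\in[-1,1]^{m+1}$, let $Y_\theta=0$ if $V\ge p_0$. Otherwise let

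$$Y_\theta=g^{\,k+(1+\theta_k)/2},\qquad\text{where }k=\max\{j\le m:V<p_j\}.$$

The duration $1+\eta Y_\theta$ lies in $[1,2]$, and its quantile function is continuous in $\theta$ in the uniform norm.

By the Borsuk–Ulam theorem [11], every continuous map from the boundary of $[-1,1]^{m+1}$ to $\mathbb R^m$ takes equal values at some pair $\theta,-\theta$. So once $n$ and $T$ are fixed, each position has two durations of this form with the same summary. For some $k$, one has $\theta_k=-1$ and the other has $\theta_k=1$. We call them its *low* and *high* durations, and call $k$ its *index*.

**Lemma 5** *Let $0\le k\le m$ and $p_kg^{-2}\le\gamma\le p_kg^{-1}$. Let $Y^-$ and $Y^+$ be mixtures of variables $Y_\theta$ with $\theta_k=-1$ and $\theta_k=1$, respectively. Put*

$$N^\pm(b)=b+E(Y^\pm-b)^+/\gamma,\qquad b^-=g^k,\quad b^+=g^{k+1}.$$

*For every $b\ge0$, one of the two signs satisfies $N^\pm(b)\ge(1+\Gamma)N^\pm(b^\pm)$.*

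*Proof.* For $t\ge b^-$ we have $P(Y^->t)\le p_{k+1}\le\gamma g^{-2}$. For $t<b^+$ we have $P(Y^+>t)\ge p_k\ge g\gamma$. So $N^-$ has slope at least $(g-1)/g$ to the right of $b^-$, and $N^+$ has slope at most $-(g-1)$ to the left of $b^+$.

For either sign, $P(Y^\pm>t)\le p_j$ when $t\ge g^j$. Thus

$$E(Y^\pm-b^+)^+\le\sum_{j>k}p_jg^j(g-1)\le p_{k+1}g^{k+2}\le\gamma g^k.$$

With the first tail bound, this gives $N^\pm(b^\pm)\le3b^\pm$. Either $b-b^-$ or $b^+-b$ is at least $g^k(g-1)/2$. In each case, the corresponding slope bound gives a relative increase of at least $\Gamma$. $\square$

*Two random cases.* Let $T=n+1$ and $p_0=1/2$. The first $n-2$ cases have duration $1$. Case $n-1$ has its low or high duration $1+\eta Y^\pm$, with index $k$. Set $\gamma=p_k/g$ and $\pi=\gamma/((1-\gamma)\phi)<1$. For a parameter $h\ge1$, case $n$ lasts $1+h$ with probability $\pi$ and $1$ otherwise. The rule returns the same $X$ on the two days.

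Let $\eta b=(a_{n-1}-n+1)^+$. Equation 2 gives $W_{n-1}\ge\eta(Y^\pm-b)^+$. When case $n$ is long, it also gives $W_n\ge\eta\max\{Y^\pm,b\}+h-1$. Hence the cost is at least

$$\phi\pi\big(\eta N^\pm(b)+h-1\big).$$

The schedule $(1,\dots,1,1+\eta b^\pm,2-\eta b^\pm)$ has exactly this cost with $b=b^\pm$.

With $h=1$, Lemma 5 gives a ratio of at least $1+\Gamma$. Letting $g\to\infty$ proves Proposition 1.

With $h=1/\pi$, we have $\mu_n=2$, and both days are admissible. Choose $g=2^{1/(m+1)}$, so that $\eta=1/2$, $\gamma\ge1/32$ and $h\le32\phi$. Since $N^\pm(b^\pm)\ge1$, the ratio is at least $1+\Gamma/(1+64\phi)\ge1+c_0/m^2$. This proves the first claim of Theorem 4. It also proves the second for bounded $n$, where $\lambda\le C/m$.

*A shared buffer.* Now let $n$ be sufficiently large and $m\le n^{1/10}$. Set

$$T=n,\qquad g=n^{1/(40(m+1))},\qquad p_0=\phi n^{-1.1},\qquad r=(m+1)\lceil n^{0.2}\rceil\le4n^{0.3}.$$

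Among the first $r$ positions, at least $n^{0.2}$ share an index $k$. Since $n^{0.1}(g-1)\ge(\log n)/80\ge1$, there is an integer $s$ with

$$n^{0.1}g^{4k+1}\le s\le n^{0.1}g^{4k+2}\le n^{0.2}.$$

Then $\gamma=\phi/(sn)$ meets the hypothesis of Lemma 5.

Select $s$ of these positions. On one day give them all their low durations, and on another their high durations. All other cases last exactly $1$. Both days are admissible, and the rule returns the same $X$ on them. On either day, write the selected durations as $1+\eta Y_j$. Let $\Sigma=\sum_jY_j$, and let $Y^\pm$ be the uniform mixture of the $Y_j$.

Put $\eta b=\max_{0\le i\le n}(a_i-i)$. By Eq. 2, $W_n\ge\eta b$. For $r\le i<n$,

$$W_i\ge\eta(\Sigma-b)^+\ge\eta\sum_j(Y_j-b)^+.$$

The rule therefore costs at least $\eta\phi(1-r/n)N^\pm(b)$.

For comparison, take $x_r=1+\eta b^\pm$, $x_n=1-\eta b^\pm$ and all other allowances equal to $1$. As $r\ge\phi$, this schedule costs at most

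$$\eta\big(rE\Sigma+nE(\Sigma-b^\pm)^++\phi b^\pm\big).$$

If at most one $Y_j$ is positive, then $(\Sigma-b^\pm)^+=\sum_j(Y_j-b^\pm)^+$. Otherwise we bound it by $\Sigma$. By independence,

$$E(\Sigma-b^\pm)^+\le\sum_jE(Y_j-b^\pm)^++sp_0E\Sigma.$$

Also $E\Sigma\le sp_0/\eta\le\phi n^{-7/8}$ and $nsp_0\le\phi n^{0.1}$. The optimum is thus at most $\eta\phi\big(N^\pm(b^\pm)+Cn^{-1/2}\big)$. Lemma 5 now gives

$$\rho_S(n,m)\ge(1-Cn^{-1/2})(1+\Gamma).$$

Put $y=\log g$, so that $y\ge\lambda/88$ and $y\ge n^{-0.1}$. Since $\Gamma=(\cosh y-1)/3$, we have $\log(1+\Gamma)\ge c_0\min\{y,y^2\}$. This is at least $c_0n^{-0.2}$, so it absorbs the error $O(n^{-1/2})$. The second claim of Theorem 4 follows. $\square$
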